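# On Faulty Servers and the Query Cost of Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed separation oracle model, each of $s$ servers holds a polyhedron in $\mathbb R^d$ with $L$-bit coefficients, and each query goes to one server. For constant $d$, linear programming in this model is known to take $O(s+L\log s)$ queries. We determine the cost when up to $f$ servers are faulty and the solution must be endorsed by $s-f$ servers. For $d\ge2$, $f\ge 1$, $s\ge 2d(f+1)$ and $L$ at least a constant times $d\log(f+d)$, the randomized query complexity is

$$s\binom{f+d-1}{d-1}+L\binom{f+d}{d}$$

up to a factor $\mathrm{poly}(d)\log^2 s$. For constant $d$ this has order $sf^{d-1}+Lf^d$. The lower bound holds even if the faulty servers merely hold wrong data. The upper bound holds against any $f$ Byzantine servers chosen before the run. We also show that, if $\alpha f$ servers may dissent, a polynomial number of queries suffices for all $f$ exactly when $\alpha=\Omega(d/\log d)$.

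## 1 Introduction

When the constraints of a convex program come from many independent clients, some will be wrong. A client may hold corrupted data or may lie, and one such client can make the program infeasible. The usual remedy is to ask for a solution that all but a few clients accept.

Anonymous (2027) introduced the *Distributed Separation Oracle (DSO)* model for clients whose constraint sets are too complicated to transmit. For $L$-bit data they solve linear programs with $O(sd)+L\sqrt s\cdot\mathrm{poly}(d)$ queries. In constant dimension they achieve $O(s+L\log s)$ and prove a lower bound of $\Omega(s+L)$. Their algorithms search for the at most $d$ servers that determine the optimum, and they trust every answer. The authors list Byzantine servers among the effects that their work leaves out. We therefore ask: *how far can these bounds be extended to networks with $f$ faulty servers?*

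### 1.1 Our Contributions

Let $Q=[-1,1]^d$ and let $\phi$ be a known linear objective. At most $f\ge1$ servers are faulty. The honest servers' sets have a common point in $Q$, and $\mathrm{OPT}$ is the minimum of $\phi$ over such points. A server *endorses* $x$ if $x$ is a convex combination of points that it has accepted. An honest server thus endorses only points of its own set.

The *$k$-tolerant problem* is to output $x\in Q$ with $\phi(x)\le\mathrm{OPT}$ that all but $k$ servers endorse. Faulty servers can reject everything, so $k=f$ is the strongest achievable requirement. Faults are *passive* if every faulty server is itself a correct oracle for some $L$-bit polyhedron. Algorithms may be randomized and must succeed with probability $3/4$. Appendix A gives the details. Throughout,

$$M=\binom{f+d-1}{d-1},\qquad N=\binom{f+d}{d}.$$

**The query complexity with $f$ faults.** Our main result is a lower bound.

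**Theorem 1.1.** *Let $d\ge2$, $s\ge2d(f+1)$ and $L\ge4(d+7)\log_2(f+d+1)$. The $f$-tolerant problem requires at least $(sM+LN)/160$ queries. This holds even for passive faults and $\phi=0$, and even if the output only has to lie in all but $f$ of the sets.*

For example, $d$ faulty servers among $2d(d+1)$ already force $\Omega(4^d)$ queries. A short algorithm matches both terms.

**Theorem 1.2.** *For all $d,L\ge1$ and $s>f$, the $f$-tolerant problem with Byzantine faults can be solved using $O\big(d^3(sM+d^5LN)\log^2s\big)$ queries.*

Table 1: Query bounds for constant $d\ge2$, under the assumptions of Theorem 1.1. The middle row is the standard strategy of solving random subproblems and checking each answer at every server.

| Setting | Lower bound | Upper bound |
|---|---|---|
| No faults (Anonymous, 2027) | $\Omega(s+L)$ | $O(s+L\log s)$ |
| $f$ faults, sample and check | | $O((s+L\log s)f^d)$ |
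| $f$ faults, this paper | $\Omega(sf^{d-1}+Lf^d)$ | $O((sf^{d-1}+Lf^d)\log^2s)$ |

**Allowing more dissent.** The exponential dependence on the dimension survives a large relaxation of the goal.

**Theorem 1.3.** *Let $\alpha\ge2$ be an integer, $s>5\alpha f$ and $L\ge1$.*

1. *The $\alpha f$-tolerant problem requires at least $\frac34\,2^{\min\{f,\lfloor d/(4\alpha)\rfloor\}}-1$ queries, even for passive faults.*
2. *It can be solved, with Byzantine faults, using $O\big(d^2e^{(d+1)/(\alpha-1)}(s+d^5L)\log s\big)$ queries.*

Taking $f=d$, $s=5\alpha d+1$ and $L=1$ in part 1 shows that a $\mathrm{poly}(d,s,L)$ bound needs $\alpha=\Omega(d/\log d)$. Part 2 shows that this suffices.

**Explicit communication.** The term $sM$ remains when servers can send arbitrary messages.

**Corollary 1.4.** *Under the assumptions of Theorem 1.1, minimizing a linear functional over the points of $Q$ that lie in all but $f$ of the servers' polyhedra requires $\Omega(sM)$ bits in the coordinator model.*

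### 1.2 Technical Overview

**Many candidates of equal depth.** We arrange servers in nested chains. A candidate solution corresponds to a way of dividing $f$ violations among the chains, so $d$ chains give $M$ candidates and $d+1$ chains give $N$. We place the candidate indexed by $t$ at the vector of squares $(t_i^2)$. The $\chi^2$ identity then supplies inequalities that are tight at one candidate and slack at the other relevant ones. Each candidate can therefore be switched off independently.

**Making each candidate expensive.** With $d$ chains the candidates are in convex position. Any server can then cut off a single candidate, and finding that server costs $\Omega(s)$ queries. With $d+1$ chains we use curved sets, of which $d+1$ just touch at each candidate. Deciding whether they meet or narrowly miss costs $\Omega(L)$ queries.

**Certifying a point without querying it.** The algorithm solves about $N$ random subproblems, so checking every answer at every server would cost $sN$. Instead it both minimizes and *maximizes* $\phi$ on each sample. An honest sample then endorses a segment that meets the hyperplane $\phi=\mathrm{OPT}$. Inside that hyperplane the Helly number is only $d$. Once every $d$ honest servers have appeared together in an honest sample, all honest servers endorse a common optimal point. Bukh & Jeffs (2022) used Helly's theorem in a level set in this way to count intersection patterns of convex sets.

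## 2 A Planted-Candidate Framework for Lower Bounds

Call a point of $Q$ *valid* for an instance if it lies in all but $f$ of the sets. An instance with a valid point is a legal input with passive faults: declare the violated servers faulty.

A *planted family* consists of a finite set $\mathcal T$ of candidates and a random secret $\sigma$. The secret determines a null instance $I_0$ and an instance $I_t$ for each $t\in\mathcal T$, all with deterministic oracles. A query *hits* $t$ if $I_0$ and $I_t$ answer it differently. A rule that does not depend on $\sigma$ *charges* each query to at most one candidate.

**Lemma 2.1.** *Suppose that $|\mathcal T|\ge2$, that $m\ge0$ is an integer, and that the following hold.*

- *(P1) For every $\sigma$, each $I_t$ has exactly one valid point, and these points are distinct.*
- *(P2) Only queries charged to $t$ can hit $t$.*
- *(P3) For each $t$ and each deterministic algorithm run on $I_0$, the first $m$ queries charged to $t$ include a hit with probability at most $1/8$.*

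*Then finding a valid point requires at least $(m+1)|\mathcal T|/8$ queries.*

Our candidates are compositions. Let $\mathcal T_c$ be the set of vectors of $c$ positive integers with sum $f+c$. Then $|\mathcal T_d|=M$ and $|\mathcal T_{d+1}|=N$. Write $\pi_t=\prod_l t_l$.

**Lemma 2.2.** *Let $n=f+c$.*

1. *For distinct $t,u\in\mathcal T_c$, we have $\sum_l u_l^2/t_l\ge n+1/n$.*
2. *Given $c$ chains of sets $\mathcal C_{i,1}\subseteq\dots\subseteq\mathcal C_{i,f+1}$, a point outside at most $f$ of these sets lies in $\bigcap_i\mathcal C_{i,t_i}$ for some $t\in\mathcal T_c$.*

All lemmas are proved in Appendix D.

## 3 Distributed Separation Oracles with Faults

Sections 3.1 and 3.2 use the assumptions of Theorem 1.1. An inequality is *public* if the server holds it in every instance of the family. If a query violates one of a server's public inequalities, the server returns the first such inequality in a fixed order, and the query is not charged.

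### 3.1 Network Size: Hiding Each Cut at a Random Server

Let $n=f+d$ and $\mathcal T=\mathcal T_d$. Use coordinates $\xi=Sx$, where $S$ is the power of two in $[n^2,2n^2)$. For $t\in\mathcal T$ define

$$y_t=(t_1^2,\dots,t_d^2),\qquad h_t(\xi)=\pi_t\Big(\sum_l\frac{\xi_l}{t_l}-n\Big).$$

Then $h_t(y_t)=0$. For $u\ne t$, Lemma 2.2 shows that $h_t(y_u)$ is a positive integer.

For $1\le i\le d$ and $1\le j\le f+1$, server $(i,j)$ holds the public inequality $\xi_i\le j^2$. We call the remaining $r\ge s/2>f$ servers *guards*. Every guard holds the public inequalities

$$h_t\ge0\quad(t\in\mathcal T),\qquad h_t+h_{t'}\ge1\quad(t\ne t').$$

For each $t$, choose a guard $\sigma_t$ independently and uniformly. In $I_0$, guard $\sigma_t$ also holds $h_t\ge\frac12$. The instance $I_u$ omits this inequality for $t=u$.

If a query to a guard satisfies the public inequalities, then $h_t<\frac12$ for at most one $t$. If there is no such $t$, the guard accepts. Otherwise the query is charged to $t$. The guard returns $h_t\ge\frac12$ if it holds that inequality, and accepts if it does not.

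**Lemma 3.1.** *These are $L$-bit instances, and they satisfy (P1)–(P3) with $m=\lfloor r/8\rfloor$.*

### 3.2 Precision: A Separate Binary Search for Each Candidate

Now let $n=f+d+1$ and $\mathcal T=\mathcal T_{d+1}$, with coordinates indexed by $0,\dots,d$. Identify $x\in\mathbb R^d$ with $(x_0,\dots,x_d)$, where $x_0=1-\sum_{l\ge1}x_l$. Define

$$y_t=\frac{(t_0^2,\dots,t_d^2)}{\|t\|_2^2},\qquad G_{t,i}(x)=\pi_t\Big(\frac{n\,x_i}{t_i}-t_i\sum_{l=0}^d\frac{x_l}{t_l}\Big).$$

Each $G_{t,i}$ is a linear form on $\mathbb R^{d+1}$ with integer coefficients of magnitude at most $\Lambda=n^{d+2}$. The next lemma is the geometric core of the construction.

**Lemma 3.2.** *For every $t$, we have $\sum_iG_{t,i}\equiv0$, and $G_{t,i}(y_t)=0$ for all $i$. If $u\ne t$ and $u_i\le t_i$, then $G_{t,i}(y_u)\le-n^{-3}$.*

Set

$$a=\lceil\log_2(5\Lambda n^3)\rceil,\qquad \beta=2^{-a},\qquad \ell=L-2a,\qquad \gamma=\beta2^{-\ell}.$$

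Since $n\ge4$, we have $a\le(d+7)\log_2n\le L/4$, so $\ell\ge L/2$.

Choose the secrets $\sigma_t$ independently and uniformly from $\{0,\dots,2^\ell-1\}$. The instance $I_0$ uses the offsets

$$c_{t,0}=\sigma_t,\qquad c_{t,1}=-\sigma_t-1,\qquad c_{t,i}=0\quad(i\ge2).$$

The instance $I_u$ raises $c_{u,1}$ to $-\sigma_u$ and changes nothing else. In all cases $|\gamma c_{t,i}|\le\beta$.

For $0\le i\le d$ and $1\le j\le f+1$, server $(i,j)$ holds the following inequalities, where $t$ and $t'$ range over the candidates whose $i$th coordinate is at least $j$:

$$\text{secret:}\quad G_{t,i}\le\gamma c_{t,i};\qquad\quad\text{public:}\quad G_{t,i}\le\beta,\quad G_{t,i}+G_{t',i}\le-2\beta\ \ (t\ne t').$$

These sets increase with $j$. All other servers hold $Q$.

Suppose a query $x$ to server $(i,j)$ satisfies the public inequalities. Then at most one $t$ with $t_i\ge j$ has $G_{t,i}(x)>-\beta$, and only its secret inequality can fail. If there is no such $t$, the server accepts. Otherwise the query is charged to $t$. With $e=\lceil G_{t,i}(x)/\gamma\rceil$, the server accepts if $e\le c_{t,i}$, and otherwise returns

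$$G_{t,i}\le\gamma(e-1).$$

This inequality excludes $x$, and it holds on the server's set because $c_{t,i}\le e-1$.

**Lemma 3.3.** *These are $L$-bit instances, and they satisfy (P1)–(P3) with $m=\ell-3$.*

*Proof of Theorem 1.1.* Both $M$ and $N$ are at least $2$. Suppose $q$ queries suffice. Lemmas 2.1 and 3.1 give $q\ge rM/64\ge sM/128$. Lemmas 2.1 and 3.3 give $q\ge(\ell-2)N/8\ge LN/32$. Hence $160q\ge sM+LN$. ∎

### 3.3 A Matching Algorithm: Optimizing in Both Directions

For a set $R$ of honest servers, let $x_R$ be the lexicographically smallest minimizer of $\phi$ over $Q\cap\bigcap_{i\in R}\mathcal C_i$. We use a fault-free solver with a query cap.

**Lemma 3.4.** *There is a procedure $\mathtt{Solve}(R,\phi)$ that makes $O(d(|R|+d^5L)\log s)$ queries, all at points of $Q$, however the servers behave. If $R$ contains only honest servers, then with probability at least $3/4$ it returns $x_R$, after every server in $R$ has accepted that point.*

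If $\phi=0$, we first replace it by $x\mapsto x_1$.

**Algorithm 1** TwoSidedSampling

1. Set $p=d/(f+d)$ and $T=\lceil8dN\ln(8s^d)\rceil$.
2. Repeat $T$ times: put each server in $R$ independently with probability $p$, then run $\mathtt{Solve}(R,\phi)$ and $\mathtt{Solve}(R,-\phi)$.
3. Among the points endorsed by at least $s-f$ servers, output one that minimizes $\phi$. Fail if there is none.

Step 3 optimizes over a known finite union of polytopes in $Q$ and makes no queries. Say that a round *covers* a set $A$ of servers if $A\subseteq R$, all of $R$ is honest, and both calls succeed.

**Lemma 3.5.** *With probability at least $7/8$, every nonempty set of at most $d$ honest servers is covered in some round.*

*Proof of Theorem 1.2.* Assume the event of Lemma 3.5. For each honest server $i$, let $E_i$ be the set of points in the hyperplane $\{\phi=\mathrm{OPT}\}$ that $i$ endorses. This set is convex.

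Let $A$ be a nonempty set of at most $d$ honest servers, and take a round that covers it. The honest optimum is feasible for that round's sample. The two returned points therefore satisfy $\phi(x^-)\le\mathrm{OPT}\le\phi(x^+)$. Every server in $A$ accepted both, so the segment $[x^-,x^+]$ meets $\bigcap_{i\in A}E_i$.

The hyperplane has dimension $d-1$, so Helly's theorem gives a point common to all the $E_i$. At least $s-f$ servers endorse it. Step 3 therefore outputs a point of value at most $\mathrm{OPT}$.

Abort if the sample sizes sum to more than $8Tps$. By Markov's inequality this has probability at most $1/8$, so the algorithm succeeds with probability at least $3/4$. It makes $O(dT(ps+d^5L)\log s)$ queries. The stated bound follows from $T=O(d^2N\log s)$ and $pN=M$. ∎

Theorem 1.3 is proved in Appendix E.

## 4 Communication with Faulty Data

The construction of Section 3.1 also encodes set disjointness.

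*Proof of Corollary 1.4.* Let $t^\circ=(f+1,1,\dots,1)$ and $\phi(x)=x_1$. Given subsets $X_1,\dots,X_r$ of $\mathcal T_d\setminus\{t^\circ\}$, let guard $i$ hold the public inequalities and $h_t\ge\frac12$ for every $t\notin X_i\cup\{t^\circ\}$.

By the argument for (P1) in Lemma 3.1, the valid points are $y_{t^\circ}$ and the $y_t$ with $t\in\bigcap_iX_i$. Among all candidates, $y_{t^\circ}$ is the unique maximizer of $\phi$. It is therefore the optimal valid point exactly when $\bigcap_iX_i=\emptyset$. Theorem C.4 gives a lower bound of $\Omega(r(M-1))=\Omega(sM)$ bits.

To check that theorem's hypothesis, note that $r\ge df$ and $\log M\le\min\{d,f\}\log(f+d)$. The hypothesis thus fails for only finitely many triples $(d,f,r)$, which the constant absorbs. ∎

## A Our Models

**Oracles.** We use the bit-limited model of Anonymous (2027). A linear inequality is *$L$-bit* if its coefficients and constant term are multiples of $2^{-L}$ in $[-1,1]$. An honest server $i$ holds a set $\mathcal C_i\subseteq\mathbb R^d$ defined by any number of such inequalities. On a query $x\in\mathbb R^d$, it accepts if $x\in\mathcal C_i$. Otherwise it returns any $L$-bit inequality that holds on $\mathcal C_i$ and fails at $x$.

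**Faults.** The algorithm knows $f$. The faulty set is unknown and is fixed before the algorithm draws its random bits. Byzantine servers may collude, see the whole transcript, and answer inconsistently.

With passive faults, the $f$-tolerant problem includes linear programming with $f$ violations. To see this, declare faulty the servers violated by a best valid point.

**Cost.** We count worst-case queries, and local computation is free. In the coordinator model, each server knows its inequalities and has a private channel to a coordinator. The cost is the total number of bits sent.

## B Additional Related Work

For explicit constraints in fixed dimension, Matoušek (1995) handles $f$ violations by enumerating $O(f^d)$ bases when the whole system is feasible, and $O(f^{d+1})$ in general. Chan (2005) solves the problem for $s$ halfplanes in $O((s+f^2)\log s)$ expected time. In contrast, Theorem 1.1 shows that $s$ polygons behind oracles need $\Omega(sf)$ queries. Teh & Goldberg (2026) minimize violations through membership queries to agents with linear acceptance constraints. Liu & Vaidya (2024) study when Byzantine set intersection is solvable, with agents sending entire sets. We know of no earlier lower bound in the DSO model that depends on $f$.

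Sampling to avoid outliers goes back to Fischler & Bolles (1981), and our sampling rate is the one familiar from Clarkson & Shor (1989). Lemma 3.5 is the usual calculation for random cover-free families; see Stinson & Wei (2004).

Bukh & Jeffs (2022) show that $s$ convex sets in fixed dimension have $e^{\Theta(s^d\log s)}$ intersection patterns. Their constructions also vary many intersections independently. Our lower bound additionally needs all candidates to have equal depth, no deeper point to exist, and coefficients of bounded precision.

The threshold $d/\log d$ parallels polynomial-time approximation ratios for explicit systems: $d+1$ for linear relations (Amaldi & Kann, 1998), and $O(d/\log d)$ for linear equations (Berman & Karpinski, 2002).

## C Preliminaries

**Theorem C.1 (Helly).** *A finite family of convex sets in an affine space of dimension $c$ has a common point if every subfamily of at most $c+1$ sets does.*

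The next two results concern a set $R$ of honest servers whose sets have a common point in $Q$.

**Lemma C.2** (Anonymous, 2027, Lemma 2.1)**.** *Some $B\subseteq R$ with $|B|\le d$ has $x_B=x_R$.*

**Theorem C.3** (Clarkson, 1995; in this form, Anonymous, 2027, Lemmas J.2 and J.3)**.** *Iterative reweighting finds $x_R$ in $O(d\log(|R|+2))$ expected iterations. Each iteration computes $x_B$ for some $B\subseteq R$ with $|B|\le6d^2$ and tests it at every server in $R$. The procedure stops when all of them accept.*

**Theorem C.4** (Braverman et al., 2013)**.** *Suppose $r$ players hold subsets of a universe of size $u$, where $r\ge C\log u$ for a sufficiently large constant $C$. Deciding with bounded error whether the subsets have a common element requires $\Omega(ru)$ bits in the coordinator model.*

## D Missing Proofs

*Proof of Lemma 2.1.* Suppose $q$ queries suffice. By averaging, we can fix the algorithm's coins so that it solves at least $\frac34|\mathcal T|$ of the instances $I_t$ in expectation over $\sigma$. Run it on $I_0$ for at most $q$ queries.

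If this run never hits $t$, it is also the run on $I_t$. By (P1), its output is valid for at most one such $t$. At most $q/(m+1)$ candidates are charged more than $m$ times. By (P2) and (P3), the expected number of other candidates that are hit is at most $|\mathcal T|/8$. Hence

$$\tfrac34|\mathcal T|\le1+\frac q{m+1}+\tfrac18|\mathcal T|.$$

The claim follows because $1\le|\mathcal T|/2$. ∎

*Proof of Lemma 2.2.* Both $t$ and $u$ sum to $n$, so

$$\sum_l\frac{u_l^2}{t_l}=n+\sum_l\frac{(u_l-t_l)^2}{t_l}\ge n+\frac1n.$$

For part 2, suppose the point misses $v_i$ sets of chain $i$. These are the first $v_i$ sets of that chain. Since $\sum_i(v_i+1)\le f+c$, some $t\in\mathcal T_c$ has $t_i\ge v_i+1$ for all $i$. ∎

*Proof of Lemma 3.1.* **Precision.** Write the secret inequalities as $2h_t\ge1$. In the variable $x$, every inequality then has integer data of magnitude at most $4n^{d+2}\le2^L$. Dividing by $2^L$ makes it $L$-bit. All candidates lie in $Q$ because $S\ge n^2$.

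**(P1).** Let $\xi$ be valid. By Lemma 2.2, $\xi\le y_t$ coordinatewise for some $t$. There are more than $f$ guards, so $\xi$ satisfies one of them, and $h_t(\xi)\ge0=h_t(y_t)$. Since $h_t$ is strictly increasing in every coordinate, $\xi=y_t$.

The point $y_t$ violates exactly $\sum_i(t_i-1)=f$ chain servers. It satisfies all public inequalities of the guards, and it satisfies $h_{t'}\ge\frac12$ for $t'\ne t$. It is therefore valid exactly when no guard holds $h_t\ge\frac12$. In $I_u$ this means $t=u$.

**(P2) and (P3).** A query hits $t$ exactly when it is charged to $t$ and sent to guard $\sigma_t$. Up to the first hit, the run on $I_0$ makes the same queries as the run on $I_t$. The latter run is independent of $\sigma_t$, and its first $m$ queries charged to $t$ go to at most $m$ guards. The probability of a hit among them is at most $m/r\le1/8$. ∎

*Proof of Lemma 3.2.* The first two identities follow by substitution from $\sum_it_i=n$. If $u\ne t$ and $u_i\le t_i$, Lemma 2.2 gives

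$$\frac{\|u\|_2^2}{\pi_t}\,G_{t,i}(y_u)=\frac{nu_i^2}{t_i}-t_i\sum_l\frac{u_l^2}{t_l}\le nt_i-t_i\Big(n+\frac1n\Big)\le-\frac1n.$$

Now use $\pi_t\ge1$ and $\|u\|_2^2\le n^2$. ∎

*Proof of Lemma 3.3.* **Precision.** A charged query has $-\beta<G_{t,i}(x)\le\beta$, so $|\gamma(e-1)|\le\beta$. After eliminating $x_0$, every held or returned inequality has integer coefficients and a constant term in $\gamma\mathbb Z$, all of magnitude at most $4\Lambda$. Multiplying by $\beta$ gives multiples of $\beta\gamma=2^{-L}$ in $[-1,1]$.

**(P1), uniqueness.** Let $x$ be valid for $I_u$. By Lemma 2.2, some $t$ satisfies $G_{t,i}(x)\le\gamma c_{t,i}$ for all $i$. The left sides sum to $0$. The right sides sum to $-\gamma$ if $t\ne u$, and to $0$ if $t=u$. Hence $t=u$ and

$$G_{u,i}(x)=\gamma c_{u,i}\qquad(0\le i\le d).\tag{1}$$

A vector annihilated by every $G_{u,i}$ has $i$th coordinate proportional to $u_i^2$, so it is a multiple of $y_u$. Thus (1) has at most one solution with coordinate sum $1$.

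**(P1), existence.** Using the offsets of $I_u$, put

$$w_i=\frac{\gamma c_{u,i}\,u_i}{n\pi_u},\qquad z_u=y_u+w-\Big(\sum_lw_l\Big)y_u.$$

Since $\sum_lw_l/u_l=0$, we have $G_{u,i}(w)=\gamma c_{u,i}$. So $z_u$ solves (1), and its coordinates sum to $1$.

Moreover $\|w\|_1\le\beta$, which gives $\|z_u-y_u\|_1\le2\beta\le n^{-2}$. The coordinates of $y_u$ lie in $[n^{-2},1-n^{-2}]$, so $z_u\in Q$. For $t\ne u$ with $t_i\ge u_i$, Lemma 3.2 and $n^{-3}\ge5\Lambda\beta$ give

$$G_{t,i}(z_u)\le-n^{-3}+2\Lambda\beta\le-3\beta.\tag{2}$$

By (1), (2) and $|\gamma c_{t,i}|\le\beta$, the point $z_u$ satisfies every secret and public inequality of server $(i,j)$ whenever $j\ge u_i$. It therefore violates at most $\sum_i(u_i-1)=f$ servers.

**(P1), distinctness.** For $t\ne u$, choose $i$ with $t_i\ge u_i$. Then $G_{t,i}(z_u)\le-3\beta$ by (2), while $G_{t,i}(z_t)\ge-\beta$ by (1). So $z_t\ne z_u$.

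**(P2) and (P3).** A query hits $t$ exactly when it is charged to $t$, has $i=1$, and has $e=-\sigma_t$. A fixed query therefore hits $t$ for at most one value of $\sigma_t$.

Fix the other secrets. Only queries charged to $t$ have answers that depend on $\sigma_t$, and each has at most two possible answers. Over all values of $\sigma_t$, fewer than $2^m$ distinct queries occur among the first $m$ charged to $t$. The probability of a hit among them is at most $2^{m-\ell}=1/8$. ∎

*Proof of Lemma 3.4.* We first compute $x_B$ for an honest set $B$ with $|B|\le6d^2$, using the standard centerpoint method. Write $\prec$ for the order by $(\phi(x),x_1,\dots,x_d)$.

Let $Z$ initially be the set of points of $Q$ that are unique solutions of $d$ equations with $L$-bit data. Then $|Z|\le(2^{L+1}+1)^{d(d+1)}$. The point $x_B$ is a vertex of an $L$-bit polytope, so it belongs to $Z$.

Any $d+1$ subsets of $Z$ with more than $\frac d{d+1}|Z|$ elements each have a common element. By Helly's theorem, the convex hulls of all such subsets share a point $x\in Q$. Consequently, any convex set that misses $x$ contains at most $\frac d{d+1}|Z|$ points of $Z$.

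Query $x$ at every server in $B$. If one rejects, keep only the points of $Z$ that satisfy its inequality. If all accept, record $x$ and keep only the points in the convex set $\{z:z\prec x\}$. Repeat until $Z$ is empty, which takes $O(d^3L)$ steps and $O(d^5L)$ queries.

No returned inequality removes $x_B$. Hence some recorded point satisfies $x\preceq x_B$. All recorded points are feasible for $B$, so the least of them is $x_B$.

Using this routine in Theorem C.3 costs $O(d(|R|+d^5L)\log s)$ expected queries when $R$ is honest. Abort at four times this bound, or if an answer is malformed, or if the routine records no point. Markov's inequality gives the success probability. ∎

*Proof of Lemma 3.5.* A binomial variable with parameters $f+d$ and $p$ has mean and mode $d$. By Markov's inequality it lies in $\{0,\dots,2d-1\}$ with probability at least $1/2$. It therefore equals $d$ with probability at least $1/(4d)$, that is,

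$$Np^d(1-p)^f\ge\frac1{4d}.$$

Given the earlier rounds, a round covers a fixed set of at most $d$ honest servers with probability at least $\frac12p^d(1-p)^f\ge1/(8dN)$. That set stays uncovered with probability at most $e^{-T/(8dN)}\le1/(8s^d)$. There are at most $s^d$ such nonempty sets. ∎

## E Allowing More Dissent

*Proof of Theorem 1.3, part 1.* Let $\kappa=\min\{f,\lfloor d/(4\alpha)\rfloor\}$. We may assume $\kappa\ge1$. Put $b=4\alpha\kappa\le d$ and $w=\lfloor f/\kappa\rfloor\ge f/(2\kappa)$.

For each $l\in[b]$, let $w$ servers hold $x_l\le0$ and return this inequality when it fails. This uses at most $4\alpha f$ servers. Choose a uniformly random $\kappa$-element set $J\subseteq[b]$. The remaining servers, of which there are more than $\alpha f$, all hold

$$K_J=\Big\{x:\ \sum_{l\in[b]\setminus U}x_l\ge1\ \text{ for all }U\subseteq[b]\text{ with }|U|=b/2\text{ and }J\not\subseteq U\Big\}.$$

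The indicator vector of $J$ lies in $K_J$ and violates $\kappa w\le f$ servers, so the instance is legal.

Let $U(x)$ index the $b/2$ largest of $x_1,\dots,x_b$, with ties broken by index. A correct output $x$ lies in $K_J$, and at most $\alpha f/w\le b/2$ of its first $b$ coordinates are positive. Thus $\sum_{l\in[b]\setminus U(x)}x_l\le0$, which forces $J\subseteq U(x)$.

The oracle for $K_J$ answers a query $x$ with $J\not\subseteq U(x)$ as follows. It accepts if the inequality for $U(x)$ holds, and otherwise returns that inequality. This is correct because $U(x)$ minimizes the left side over all $U$. Other queries receive any correct answer.

Fix the algorithm's coins, and consider the run in which every query to $K_J$ is answered by the first rule. This run does not depend on $J$. The real run follows it until some query has $J\subseteq U(x)$. Success therefore requires $J\subseteq U(x)$ for one of at most $q+1$ fixed points, namely the $q$ queries and the output. Each such event has probability $\binom{b/2}{\kappa}/\binom b\kappa\le2^{-\kappa}$. Hence $(q+1)2^{-\kappa}\ge3/4$. ∎

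*Proof of Theorem 1.3, part 2.* Let $g=(\alpha-1)f$, and define $p$ by $p/(1-p)=(d+1)/g$. In each trial, sample $R$ at rate $p$, run $\mathtt{Solve}(R,\phi)$, and query the result at every server. Keep it if at most $\alpha f$ servers fail to accept. At the end, output the best point kept.

A sample avoids the faulty servers with probability at least

$$(1-p)^f=\big(1+(d+1)/g\big)^{-f}\ge e^{-(d+1)/(\alpha-1)}.$$

Condition on this event. Then $\phi(x_R)\le\mathrm{OPT}$. For each honest server $i$,

$$\Pr[x_R\notin\mathcal C_i]=\frac{1-p}{p}\,\Pr\big[i\in R\text{ and }x_{R\setminus\{i\}}\notin\mathcal C_i\big].$$

By Lemma C.2, the event on the right holds for at most $d$ servers at once. The expected number of honest servers violated by $x_R$ is therefore at most $dg/(d+1)$. By Markov's inequality, this number is at most $g$ with probability at least $1/(d+1)$. In that case at most $g+f=\alpha f$ servers fail to accept $x_R$.

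Including the solver's success probability, a trial keeps a point of value at most $\mathrm{OPT}$ with probability at least $\frac{3}{4(d+1)}e^{-(d+1)/(\alpha-1)}$, whatever happened earlier. So $O(de^{(d+1)/(\alpha-1)})$ trials suffice, each costing $O(d(s+d^5L)\log s)$ queries. ∎

## F Limitations and Future Directions

**Remaining factors.** Theorems 1.1 and 1.2 differ by $O(d^8\log^2s)$. Theorem 1.1 does not cover very low precision or fault rates above roughly $1/(2d)$. For $f\ge d$, Theorem 1.3 determines the exponent $d/\alpha$ only up to a constant factor.

**The success criterion.** We count dissent by all servers, since that is what an algorithm can observe. If only violated honest servers are counted, the problem may be easier, and Theorem 1.1 does not apply as stated.

**Computation.** Our algorithms enumerate exponentially large sets locally. We have not tried to match their query bounds in running time.
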